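# Crowdsourcing Exploration Among Identical Providers: The Price of Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

We study a platform that steers short-lived consumers among $n$ providers using information alone. The providers are drawn independently from one prior, rewards are nonnegative, consumers know their arrival period, and the platform discounts by $\delta$. Papanastasiou, Bimpikis and Savva state that two providers with identical Beta priors allow the platform to achieve first best. We give a counterexample, and then determine how much of the first-best value of learning symmetry does secure. With binary reviews, it secures at least one half, under every prior. With arbitrary finite review sets, the worst-case fraction is exactly $1/N$, where $N=1+\delta+\dots+\delta^{n-1}$. If first best is at least $K>1$ times the no-information payoff, the worst-case fraction is $N^{-1/K}$ up to a polylogarithmic factor, for fixed $K$ and large $N$. Three review levels suffice for this loss. The worst-case fraction of total surplus is $(1+o(1))\ln\ln N/\ln N$ as $N\to\infty$.

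*Key words*: incentivized exploration, information provision, identical priors, Gittins index

## 1. Introduction

A review platform learns about a provider only when a consumer chooses it. Papanastasiou, Bimpikis and Savva (2018), henceforth PBS, show that the platform can encourage useful choices by obfuscating what it knows. They also show that obfuscation can fall short of first best. In their examples, consumers start with a favorite and cannot be persuaded to leave it early enough.

It is natural to expect the difficulty to vanish when there is no favorite. PBS state this as Corollary 1 of their Appendix C: under identical priors, some messaging policy achieves first best. They support it with an informal symmetry argument. The case is basic, since it describes any new market whose entrants cannot yet be told apart.

Symmetry does not remove the incentive constraints, however. It reduces them to one requirement per period: the recommended provider must be at least as good, in expectation, as a random one. The first-best policy can violate this requirement, because the date tells a consumer whether she is likely to be exploring. We show that this happens in the model of PBS itself, in period five (Proposition 1).

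We then ask how far a guarantee for identical providers can go. Like PBS, we measure performance by the fraction of the first-best *learning value* (the gain over no information) that the platform captures. Let $N=1+\delta+\dots+\delta^{n-1}$. For independent providers with a common prior and nonnegative rewards, we obtain the following.

| Class of instances | Worst-case fraction of learning value |
|---|---|
| Binary reviews, any prior | At least $1/2$ (Proposition 2) |
| Arbitrary finite review sets | Exactly $1/N$, for all $n\ge2$ and $\delta\in(0,1)$ (Proposition 3) |
| Three or more review levels, with first best at least $K>1$ times the no-information payoff | $N^{-1/K}$ up to a polylogarithmic factor, for fixed $K$ and large $N$ (Proposition 4) |

The last line is our main result. Even when learning could double consumer surplus, every messaging policy may be confined to about $N^{-1/2}$ of that gain. Our example uses three review levels with highly skewed rewards, and the first line shows that two levels cannot produce such a loss. The loss persists when consumers know their arrival time only roughly (Proposition 5).

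## 2. Related Literature

Kremer et al. (2014) and Che and Hörner (2018) initiated the study of exploration through recommendations. Cohen and Mansour (2019) find optimal policies for deterministic rewards with limited support. Maran et al. characterize when first best is attainable in a related model. For stochastic rewards, Mansour et al. (2020) and Sellke and Slivkins (2021) bound regret and sample complexity. We use two ideas from this literature: exploration can be hidden among exploitation, and its probability can then grow exponentially.

Apart from PBS, the closest result is Theorem 4.5 of Sellke and Slivkins (2021). It states that Thompson sampling is incentive-compatible for independent Bernoulli arms with equal prior means, so that incentives cost nothing relative to that algorithm. Our benchmark is the Bayes-optimal discounted policy for the instance at hand. We know of no earlier tight bounds against this benchmark under identical priors. Like their proof, our proof for binary reviews uses a covariance inequality.

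Frazier et al. (2014) obtain worst-case guarantees against the discounted optimum when the history is public and consumers are paid. Our three-level example adapts their "diamonds in the rough," and we share their device of comparing two discount factors. Their obstacle is a known safe arm, whereas ours must arise among ex ante identical providers with the history hidden.

Our reduction to one provider is in the spirit of Whittle (1988) and Guha and Munagala (2013). The least-failures rule in §5 is due to Kelly (1981). The example behind Proposition 3 uses the secret-sharing scheme of Shamir (1979).

## 3. Model Description

There are $n\ge2$ providers. Each has an unknown *type*, which is a distribution over a finite set of reviews. Types are drawn independently from a common prior. Each use of a provider generates an independent review from its type, and the review determines the consumer's nonnegative reward. The *quality* $\theta_i$ is the mean reward of provider $i$, and $\mu=E[\theta_i]$. Reviews are *binary* if they are successes and failures, worth one and zero. PBS consider binary reviews with Beta priors.

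One consumer arrives in each period $t=1,2,\dots$ and knows $t$. The designer commits to a messaging policy, which may depend on the whole history and on private randomization. The consumer sees only her message and chooses a provider of highest conditional expected quality, breaking ties as the designer prefers. The platform observes her choice and review. There are no payments.

Let $R_t$ be the expected reward in period $t$. Fix $\delta\in(0,1)$ and write

$$h=1-\delta,\qquad N=\frac{1-\delta^n}{1-\delta},\qquad \pi=h\sum_{t\ge1}\delta^{t-1}R_t .$$

Note that $1<N\le\min\{n,1/h\}$. The normalized payoff $\pi$ equals $\mu$ under no information. Let $\pi^*$ be its maximum when the designer controls all choices, and let $\pi^{IC}$ be its supremum over messaging policies. For instances with $\pi^*>\mu$, define

$$\Delta=\frac{\pi^{IC}-\mu}{\pi^*-\mu}.$$

This is the measure in Table 2 of PBS, evaluated at the best messaging policy.

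## 4. Analysis Preliminaries

**Incentive Compatibility.** We call $R_t-\mu$ the *surplus* in period $t$. Under identical priors it is all that matters for incentives.

**Lemma 1.** *Every messaging policy has nonnegative surplus in every period. Conversely, any full-control policy with this property becomes an incentive-compatible recommendation policy, with the same payoff, after a secret uniformly random relabeling of the providers.*

Proofs are in the Appendix.

**Trials.** A *trial* is a possibly randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ for the reviews of one fresh provider. Running it means using that provider for $\tau$ consecutive periods. For $s\ge0$, let

$$a(s)=E[\theta;\tau>s],\qquad b(s)=P(\tau>s),\qquad f(s)=a(s)-\mu b(s).$$

The trial's discounted reward and discounted duration are

$$A=h\sum_s\delta^sa(s)=E[\theta(1-\delta^\tau)],\qquad B=h\sum_s\delta^sb(s)=E[1-\delta^\tau].$$

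**Lemma 2.** *Every instance has a trial with $A=\pi^*/N$ and $B=1/N$.*

Our policies keep provider $n$ as a *reserve*. Its reviews are ignored, so using it contributes zero surplus.

Let $r_\tau$ be the posterior mean quality when a trial ends. The trial has a *careful ending* if the designer then keeps the provider forever when $r_\tau\ge\mu$, and moves to the reserve otherwise. The surplus $s$ periods after the start is then

$$g(s)=E[(\mu-r_\tau)^+;\tau\le s].$$

Since $f(s)=E[\mu-r_\tau;\tau\le s]$, we have, for $s\ge s_0$,

$$g(s)\ge\max\{f(s),0\},\qquad g(s)-g(s_0)\ge\max\{f(s)-f(s_0),0\}.\tag{1}$$

## 5. Simple Case: Binary Reviews

We begin with the counterexample to Corollary 1 of PBS.

**Proposition 1.** *Consider two providers with binary reviews and independent $Beta(1,19)$ priors. For all $\delta$ sufficiently close to one, every first-best policy has $R_5<\mu$, and $\pi^{IC}<\pi^*$.*

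The cause is parity. A very patient designer uses the provider with fewer failures, breaking ties in favor of more successes. If the first four reviews are failures, the providers are tied. The next most likely case is one success and three failures. In three of the four possible orders, the provider with the success has then just had its turn, so the fifth consumer is sent to the other one.

With binary reviews, such effects cost at most a constant factor.

**Proposition 2.** *With binary reviews, for every prior, $n$ and $\delta$,*

$$\Delta\ge1-(1-1/N)^{n-1}\ge\tfrac12 .$$

The policy runs trials one after another. The trials can be chosen so that better providers last longer, which makes a recommendation good news at every date.

## 6. General Case

With richer reviews, the designer may want to abandon a slightly above-average provider for a below-average one with more upside. Lasting longer in a trial is then no longer good news.

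### 6.1. The Exact Worst Case

**Proposition 3.** *For every $n\ge2$ and $\delta\in(0,1)$, the infimum of $\Delta$ over all instances is $1/N$.*

With two providers the fraction is $1/(1+\delta)$. The guarantee is achieved by testing just one provider, so in the worst case no messaging policy benefits from the opportunity to screen many.

### 6.2. When Learning Is Valuable

The examples behind Proposition 3 have elaborate reviews and a small learning value. The next result needs neither feature.

**Proposition 4.** *Let $K>1$ and $\beta=1-1/K$.*

*(i) Every instance with $\pi^*\ge K\mu$ satisfies*

$$\Delta\ge\frac{\beta^2}{128}\,N^{-1/K}.$$

*(ii) There is an absolute constant $N_0$ such that, if $N\ge N_0$ and $K\le\sqrt N$, some instance with three review levels has $\pi^*\ge K\mu$ and*

$$\Delta\le\frac{500}{\beta}\left(\frac{\ln^3N}{N}\right)^{1/K}.$$

The exponent reflects a race between growth and discounting. In the worst case, the platform can initially afford only about $1/N$ of the first-best amount of exploration. Discoveries create surplus, which lets exploration grow at $K$ times the discount rate. Reaching full scale takes about $(\ln N)/(Kh)$ periods, by which time payoffs are discounted by $N^{-1/K}$.

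Optimizing over $K$ gives the worst case for total surplus, including its leading constant.

**Corollary 1.** *As $N\to\infty$, the infimum of $\pi^{IC}/\pi^*$ over all instances with $\mu>0$ is $(1+o(1))\ln\ln N/\ln N$. The same holds over instances with three review levels.*

## 7. Extension: Imperfect Knowledge of Arrival Times

PBS (§7.1) show that uncertainty about arrival times can only help the designer. Under identical priors, enough of it restores first best. If each consumer assigns probability $h\delta^{t-1}$ to period $t$, averaging identity (2) below shows that the randomly relabeled first-best policy is incentive-compatible.

However, the uncertainty must be nearly on the scale of the horizon $1/h$. Divide time into consecutive blocks of $w$ periods. Suppose that each consumer knows only her block and regards its periods as equally likely.

**Proposition 5.** *For $N$ above an absolute constant, $1<K\le\sqrt N$ and $w\le1/(hK\ln N)$, Proposition 4(ii) remains true in this model, with another absolute constant in place of $500$.*

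## 8. Conclusion

Removing the consumers' initial favorite does not remove the cost of their incentives. Among identical providers, binary reviews always allow half of the learning value to be captured, while three review levels can reduce the fraction to a negative power of $N$. This does not mean that platforms should coarsen their reviews, since coarsening can lower first best as well.

Two quantitative gaps remain. We have not determined the best constant for binary reviews, and for fixed $K$ the bounds of Proposition 4 differ by a factor of order $(\ln N)^{3/K}$.

## Appendix. Proofs

### Proof of Lemma 1

A consumer obtains $\mu$ by ignoring her message, which proves the first claim. For the converse, let $I_t$ be the recommendation after relabeling. The quantity $E[\theta_i-\theta_j;I_t=i]$ is the same for all $n(n-1)$ ordered pairs $i\ne j$, and its sum over these pairs is $nR_t-n\mu$. Hence

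$$E[\theta_i-\theta_j;I_t=i]=\frac{R_t-\mu}{n-1}.\tag{2}$$

Following the recommendation is therefore optimal whenever $R_t\ge\mu$. ∎

### Proof of Lemma 2

Take a first-best policy. Unused providers are exchangeable and independent of the history, so we may assume that providers are first used in the order $1,2,\dots,n$. Draw each provider's sequence of reviews in advance.

Let $t_{k,j}$ be the period of the $j$th use of provider $k$, or infinity if there is none. Put

$$W_{k,j}=\delta^{\,t_{k,j}-k-j+1}.$$

Since $t_{k,1}\ge k$ and $t_{k,j+1}\ge t_{k,j}+1$, these weights lie in $[0,1]$ and are nonincreasing in $j$. Moreover, $W_{k,j}$ is determined by the first $j-1$ reviews of provider $k$ and by randomness independent of that provider.

Let $U$ be an independent uniform variable on $(0,1)$. Then $\tau_k=\#\{j:W_{k,j}>U\}$ is a trial. For $\phi=1$ or $\phi=\theta_k$,

$$\delta^{k-1}E[\phi(1-\delta^{\tau_k})]=h\sum_j\delta^{k+j-2}E[\phi W_{k,j}]=h\sum_jE[\phi\,\delta^{t_{k,j}-1}].$$

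Summed over $k$, the right side equals $1$ for $\phi=1$ and $\pi^*$ for $\phi=\theta_k$. The required trial uses the rule $\tau_k$ with probability $\delta^{k-1}/N$, simulating the other providers privately. ∎

### Proof of Proposition 1

We use two classical facts. A full-control policy is optimal if and only if it almost surely always uses a provider of highest Gittins index (Gittins 1979). Also, the index $G(i,j)$ of a $Beta(i,j)$ provider is strictly increasing in $i$ (Bellman 1956; Lemma 5 of PBS).

*Step 1: the first-best rule.* For completeness we derive Kelly's rule, by showing that $1-G(i,j)=\Theta(h^{1/(j+1)})$ as $h\to0$ for fixed $i,j$. With $q=1-\theta$ and $D=1-\delta^\tau$, the definition of the index gives

$$1-G(i,j)=\inf_{\tau\ge1}\frac{E[qD]}{E[D]}.$$

For any $x>0$, we have $E[D]\le P(q\le x)+E[qD]/x$. Also $E[qD]\ge hE[q]$ and $P(q\le x)=O(x^j)$. Taking $x=h^{1/(j+1)}$ gives the lower bound.

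For the upper bound, stop at the first failure if it occurs within $k=\lceil h^{-1/(j+1)}\rceil$ uses, and otherwise never stop. The first failure takes $1/q$ uses on average, so

$$E[qD]\le h+E[q\theta^k]=h+O(k^{-j-1}),\qquad E[D]\ge E[\theta^k]=\Omega(k^{-j}).$$

This proves the estimate. For $\delta$ near one, every first-best policy therefore prefers fewer failures, and then more successes, throughout the first five periods. Ties occur only between identical records.

*Step 2: the fifth period.* Under $Beta(1,19)$, a given sequence with $i$ successes and $j$ failures has probability and posterior mean

$$p(i,j)=\frac{19\cdot i!}{(19+j)(20+j)\cdots(19+j+i)},\qquad r(i,j)=\frac{1+i}{20+i+j}.$$

The table lists all sixteen sequences of four outcomes. A row's contribution is its number of sequences, times the product of the two values of $p$, times the difference of the two values of $r$.

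| First four outcomes | Chosen record | Other record | Contribution $\times10^6$ (rounded) |
|---|---|---|---|
| SSSS | (4,0) | (0,0) | 17.9 |
| SSSF | (0,0) | (3,1) | −62.6 |
| SSFS | (1,0) | (2,1) | −7.2 |
| SFSS | (2,0) | (1,1) | 9.8 |
| FSSS | (3,0) | (0,1) | 77.9 |
| SSFF, SFFS, FSSF, FSFS, FFSS | (2,1) | (0,1) | 1617.8 |
| SFFF, FSFF, FFSF | (0,1) | (1,2) | −4610.7 |
| FFFS | (1,1) | (0,2) | 1860.4 |
| SFSF, FFFF | tie | tie | 0 |

The contributions sum to $2(R_5-\mu)$, so $R_5<\mu-0.0005$.

By Lemma 1, every messaging policy must therefore depart from the index rule within five periods with probability at least $0.0005$. Only finitely many states are involved, and each departure has a strictly positive loss in the Bellman equation. Hence $\pi^{IC}<\pi^*$. ∎

### Proof of Proposition 2

*Step 1: monotone trials.* For real $\lambda$, let $u(\lambda)$ be the supremum of $A-\lambda B$ over trials. With $r=r(i,j)$ the posterior mean after $i$ successes and $j$ failures, the Bellman equation is

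$$V(i,j)=\max\{0,\ h(r-\lambda)+\delta[rV(i+1,j)+(1-r)V(i,j+1)]\}.$$

Likelihood-ratio ordering gives $r(i+1,j)\ge r(i,j+1)$. (For a prior supported on $\{0,1\}$, set $r=1/2$ at impossible records.)

Value iteration now gives $V(i+1,j)\ge V(i,j+1)$. Indeed, under the induction hypothesis, the expected next value from $(i+1,j)$ is at least $V(i+1,j+1)$, and that from $(i,j+1)$ is at most $V(i+1,j+1)$.

Let $\tau_\lambda$ be the optimal trial that stops at the first record with $V=0$. The event $\{\tau_\lambda>s\}$ is preserved when failures are changed to successes, so $P(\tau_\lambda>s\mid\theta)$ is nondecreasing in $\theta$. Thus

$$f(s)=\operatorname{Cov}\big(\theta,P(\tau_\lambda>s\mid\theta)\big)\ge0.$$

*Step 2: choosing the duration.* Put $\varphi(\lambda)=\lambda+Nu(\lambda)$. Lemma 2 gives $\varphi\ge\pi^*$. The function $u$ is 1-Lipschitz and at least $\max\{0,\mu-\lambda\}$. As $N>1$, it follows that $\varphi$ has a minimizer $\lambda^*$.

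If $B_\lambda$ is the discounted duration of $\tau_\lambda$, then

$$\varphi(\lambda^*)\ge\varphi(\lambda)+(\lambda^*-\lambda)(1-NB_\lambda).$$

So $B_{\lambda^*-\xi}\ge1/N\ge B_{\lambda^*+\xi}$ for every $\xi>0$. Both of these trials satisfy $A-\lambda^*B\ge u(\lambda^*)-2\xi$. A mixture of them therefore has $B=1/N$, $NA\ge\pi^*-2N\xi$ and $f\ge0$.

*Step 3: the policy.* Run this trial on providers $1,\dots,n-1$ in succession, and then use the reserve. Each trial's starting time is independent of its provider. Each period's surplus is thus a nonnegative combination of values of $f$, and Lemma 1 applies. Since $E[\delta^\tau]=1-B$,

$$\pi-\mu=(A-\mu B)\sum_{k=0}^{n-2}(1-B)^k\ge(\pi^*-\mu-2N\xi)\big(1-(1-1/N)^{n-1}\big).$$

Let $\xi\to0$. Finally, $(1-1/N)^{n-1}\le(1-1/n)^{n-1}\le1/2$. ∎

### Proof of Proposition 3

*The guarantee.* Run the trial of Lemma 2 once, with a careful ending. By (1), the surplus is always nonnegative and $\pi-\mu\ge A-\mu B=(\pi^*-\mu)/N$.

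*An idealized example.* Fix $\varepsilon,d\in(0,1)$ and an integer $L\ge2$. With probability $1-\varepsilon$, a provider is ordinary and has quality $2$. Otherwise it is risky and has quality $2-d+\sigma$, where $\sigma=\pm1$ is a fair sign. Suppose for now that the first use reveals whether a provider is risky, the $L$th use reveals $\sigma$, and nothing else is observed.

Let $y_t$ be the probability of using a risky provider in period $t$. Let $\nu_t$ be the expected number of signs revealed before period $t$. Unrevealed signs have conditional mean zero, and each sign is fair when revealed. Hence

$$R_t-\mu\le d(\varepsilon-y_t)+\nu_t/2.$$

For $t\le L$ we have $\nu_t=0$, so incentive compatibility forces $y_t\le\varepsilon$.

For $1\le j\le L$, at most one sign is revealed before period $L+j$. Revealing it requires at least $L-j+1$ risky uses in the first $L$ periods. Markov's inequality gives $\nu_{L+j}\le\varepsilon L/(L-j+1)$. In all periods, $\nu_t\le n\varepsilon$. By dominated convergence,

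$$\pi^{IC}-\mu\le d+\tfrac12\varepsilon\delta^LC_L,\tag{3}$$

where $C_L$ depends only on $L,n,\delta$ and tends to $1$ as $L\to\infty$.

Under full control, the designer can try providers in order until one is risky, and use that one $L$ times in all. He keeps it if $\sigma=1$ and otherwise moves permanently to another provider. If none is risky, he keeps the last. Provider $k$ is the first risky one with probability $\varepsilon(1-\varepsilon)^{k-1}$, and its sign is then known from period $k+L$. Therefore

$$\pi^*-\mu\ge-d+\tfrac12\varepsilon(1-\varepsilon)^{n-1}\delta^LN.\tag{4}$$

Choose $L$ large, $\varepsilon$ small, and then $d$ much smaller than $\varepsilon\delta^L$. The ratio of (3) to (4) is then arbitrarily close to $1/N$.

*Realization within the model.* Fix these parameters and a large integer $M$. A review consists of a reward and a tag, independent given the type. The reward is $M$ with probability $\theta/M$, and zero otherwise. Ordinary providers have a fixed tag.

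A risky provider's type includes a uniformly random polynomial $Q$ of degree at most $L-1$ over the field with $2^M$ elements. Its sign is a fixed balanced function of $Q(0)$. Each of its tags is $(X,Q(X))$, for a fresh uniform nonzero $X$. Values at $L-1$ distinct nonzero points are uniform and independent of $Q(0)$, while values at $L$ distinct points determine $Q$.

Fix $t$. An idealized designer can simulate the first $t$ reviews of each provider as follows. He reports zero rewards and distinct random points, with uniform values for the first $L-1$ points. On learning $\sigma$, he draws $Q$ conditionally on $\sigma$ and those values. Jointly with the qualities, the simulated and real reviews differ in total variation by at most $3nt/M+nt^2/(2^M-1)$.

Every real policy thus has an idealized counterpart whose first $t$ expected rewards differ by $o(1)$ as $M\to\infty$, uniformly over policies. As $d$ is fixed, the first $L$ incentive constraints give $y_s\le\varepsilon+o(1)$ for $s\le L$. Conversely, the policy behind (4) can be run on real reviews by interpolation, with failure probability $o(1)$. Periods after $t$ contribute at most $3\delta^t$ to any payoff. Taking $t$ and then $M$ large, (3) and (4) hold in the real instance up to arbitrarily small errors. ∎

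### Proof of Proposition 4(i)

The bound increases with $K$, so we may rescale rewards and assume that $\mu=1$ and $\pi^*=K$. If $N\le2$, Proposition 3 suffices. Otherwise $\delta>1/2$.

Take the trial of Lemma 2, so that $B=1/N$, $A=KB$ and $A-B=\beta A$. Because $a$ is nonincreasing, for $\rho\in(0,1)$ and $j\ge1$,

$$\sum_{s<j}\rho^sa(s)\ge(1-\rho^j)\sum_{s\ge0}\rho^sa(s).\tag{5}$$

The designer secretly tosses a fair coin. On heads he creates an initial surplus. On tails he runs trials at a growing rate.

*Step 1: heads.* Run one trial from period 1, with a careful ending. Let $J$ be the least integer with $\delta^J\le\beta/2$, so that $\delta^{J-1}>\beta/2$. By (5),

$$h\sum_{s<J}\delta^sf(s)\ge(1-\beta/2)A-B=\beta A/2.$$

Hence $f(s)\ge\beta A/2$ for some $s<J$. By (1), this branch contributes nonnegative surplus in every period. Counting its probability of $1/2$, it contributes at least $\beta A/4$ in every period $t\ge J$.

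*Step 2: a schedule for tails.* Put $\eta=\delta^K$ and $z=(\beta/N)^{1/K}$. Let $T$ be the largest integer with $\delta^T\ge z/4$, and define

$$x_u=\frac h8\min\Big\{\beta\eta^{-u},\ \frac{Nz}{4}\delta^{-u}\Big\},\qquad 0\le u\le T.$$

For $0\le s\le u\le T$, the definition gives

$$\eta^sx_u\le x_{u-s}\le\delta^sx_u,\qquad x_0\le\frac{\beta h}8,\qquad x_u\le\frac{Nh}8\le\frac18,\qquad\sum_ux_u\le\frac N8.\tag{6}$$

If $z/4\le\delta^u\le z$, then $\beta\delta^{-(K-1)u}\ge\beta z^{1-K}=Nz$, and so $\delta^ux_u=hNz/32$. These values of $u$ are the integers in an interval of length $\ln4/\ln(1/\delta)\ge1/h$. There are at least $1/(2h)$ of them. Thus

$$\sum_u\delta^ux_u\ge Nz/64.\tag{7}$$

*Step 3: implementing the schedule.* On tails, the designer starts a trial on a fresh provider in period $J+u$ with *unconditional* probability $x_u$. He uses the reserve whenever no trial is running.

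To see that this is possible, call him ready if the coin is tails, no earlier trial is still running, and fewer than $n-1$ trials have been started. By induction on $u$, Markov's inequality and (6), he is ready in period $J+u$ with probability at least

$$\frac12-\sum_{s=1}^ux_{u-s}b(s)-\frac{N}{8(n-1)}\ \ge\ \frac12-\frac{x_uB}{h}-\frac14\ \ge\ \frac18\ \ge\ x_u.$$

When ready, he starts a trial with probability $x_u/P(\text{ready})$. This decision is independent of the fresh provider.

No trial starts after period $J+T$. A trial that uses its provider in that period is given a careful ending.

*Step 4: incentives.* Before period $J$, tails contributes zero surplus. In period $J+u$, for $u\le T$, it contributes

$$F_u=\sum_{s=0}^ux_{u-s}f(s)\ge x_u\Big(\sum_{s=0}^u\eta^sa(s)-\frac Bh\Big),$$

where we applied the lower bound on $x_{u-s}$ to $a$ and the upper bound to $b$. Since $\eta\le\delta$ and $1-\eta\le Kh$,

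$$\sum_{s\ge0}\eta^sa(s)=\frac{E[\theta(1-\eta^\tau)]}{1-\eta}\ge\frac A{Kh}=\frac Bh.$$

With (5) and (6), this gives

$$F_u\ge-\eta^{u+1}x_uB/h\ge-x_0B/h\ge-\beta B/8.$$

The surplus $\beta A/4$ from heads covers this deficit.

For later periods, consider a trial started in period $J+u$, and let $s_0=T-u$. At age $s\ge s_0$, its expected surplus is $f(s_0)+g(s)-g(s_0)$. By (1), this is at least $\max\{f(s_0),f(s)\}$. Tails therefore contributes at least $F_T$ in every later period, and Lemma 1 applies.

*Step 5: payoff.* Each trial on tails has expected surplus at least $f(s)$ at every age $s$. Dropping the contribution of heads and using (7),

$$\pi-1\ge\sum_u\delta^{J-1+u}x_u(A-B)\ge\frac\beta2\cdot\frac{Nz}{64}\cdot\frac{K-1}N.$$

Thus $\Delta\ge\beta z/128\ge\beta^2N^{-1/K}/128$. ∎

### Proof of Proposition 4(ii)

*Step 1: the instance.* Set

$$\Lambda=\ln N,\quad\kappa=\frac K{1-4/\Lambda},\quad m=\frac1\Lambda,\quad\varepsilon=\frac{4\kappa\Lambda^3}N,\quad q=\frac{\kappa h(\Lambda-1)}\delta,\quad M=\frac m{hq}.$$

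Recall that $h\le1/N$ and $K\le\sqrt N$. For large $N$ we have $1<\kappa\le2K$, $\varepsilon<1$, $q\le\kappa\Lambda h<1$ and $M>1$. A review is a reward in $\{0,1,M\}$, and there are three types.

| Type | Probability | Reward |
|---|---|---|
| Ordinary | $1-\varepsilon$ | Always $1$ |
| Lemon | $\varepsilon(1-h)$ | Always $0$ |
| Gem | $\varepsilon h$ | $M$ with probability $q$, otherwise $0$ |

Call lemons and gems risky. A risky provider has expected quality $hqM=m$, so $\mu=1-\varepsilon(1-m)\le1$.

*Step 2: first best.* Let $\ell=\lfloor1/(\kappa\Lambda^2h)\rfloor$. For large $N$, we have $\ell\ge1/(2\kappa\Lambda^2h)$. Hence

$$q\ell\le1/\Lambda,\qquad\varepsilon\ell h\ge2\Lambda/N,\qquad\varepsilon\ell\ge2\Lambda.$$

Consider the trial that stops after a reward of $1$ or after $\ell$ initial zeros, and otherwise never stops. It satisfies

$$A\ge\varepsilon m\big(1-(1-q)^\ell\big)\ge\kappa\varepsilon\ell h(1-1/\Lambda)^2,$$

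$$B\le h+\varepsilon\ell h+\varepsilon h\le\varepsilon\ell h(1+1/\Lambda),\qquad B\ge\varepsilon(1-\delta^\ell)\ge\varepsilon\ell h/2\ge\Lambda/N.$$

Run it on all $n\ge N$ providers in succession. As rewards are nonnegative,

$$\pi^*\ge\frac AB\big(1-(1-B)^n\big)\ge\kappa(1-1/\Lambda)^3(1-e^{-\Lambda})\ge K.$$

In particular, $\pi^*\ge K\mu$ and $\pi^*-\mu\ge\beta K$.

*Step 3: a bound for any policy.* Let $y_t$ be the probability that the provider used in period $t$ is risky and has not previously paid $M$. Let $Y_t=y_1+\dots+y_t$.

Zeros only lower the probability that a risky provider is a gem. Given the history and the event defining $y_t$, the provider is thus a gem with probability at most $h$. This event therefore contributes at most $my_t$ to $R_t$, and a new gem is discovered in period $t$ with probability at most $hqy_t$.

Ordinary providers contribute at most $1-y_t$. Previously discovered gems contribute at most $qM\cdot hqY_{t-1}=mqY_{t-1}$. With $\gamma=mq/(1-m)=\kappa h/\delta$, we obtain

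$$R_t-\mu\le(1-m)(\varepsilon-y_t+\gamma Y_{t-1}).\tag{8}$$

Let $\bar y=h\sum_t\delta^{t-1}y_t$. Since $h\sum_t\delta^{t-1}Y_{t-1}=\delta\bar y/h$, summing (8) gives

$$\pi-\mu\le\varepsilon+(\kappa-1)\bar y.\tag{9}$$

*Step 4: incentives.* Lemma 1 and (8) force $y_t\le\varepsilon+\gamma Y_{t-1}$. By induction, $y_t\le\varepsilon(1+\gamma)^{t-1}$. Also $1+\gamma\le(1+h/\delta)^\kappa=\delta^{-\kappa}$. Comparing the $t$th term of $\bar y$ with an integral over $[\delta^t,\delta^{t-1}]$,

$$\bar y\le\int_0^1\min\{1,\varepsilon v^{-\kappa}\}\,dv=\frac{\kappa\varepsilon^{1/\kappa}-\varepsilon}{\kappa-1}.\tag{10}$$

Hence $\pi^{IC}-\mu\le\kappa\varepsilon^{1/\kappa}$. Finally, $(4\kappa)^{1/\kappa}\le4$ and $N^{-1/\kappa}=e^{4/K}N^{-1/K}$, so

$$\Delta\le\frac{\kappa\varepsilon^{1/\kappa}}{\beta K}\le\frac{8e^4}\beta\Big(\frac{\Lambda^3}N\Big)^{1/K}.$$

Since $8e^4<500$, the claim follows. ∎

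### Proof of Corollary 1

Fix $\xi\in(0,1)$ and put $K_\pm=(1\pm\xi)\ln N/\ln\ln N$.

Consider an instance with $\pi^*/\mu=K$. If $K\le K_+$, providing no information gives $\pi^{IC}/\pi^*\ge1/K_+$. If $K>K_+$, Proposition 4(i) gives

$$\pi^{IC}/\pi^*\ge\beta\Delta=\Omega\big((\ln N)^{-1/(1+\xi)}\big),$$

which exceeds $1/K_+$ for large $N$.

Conversely, the instance of Proposition 4(ii) with $K=K_-$ has

$$\pi^{IC}/\pi^*\le1/K_-+\Delta=1/K_-+O\big((\ln N)^{-1/(1-\xi)}\big)=(1+o(1))/K_-.$$

Let $\xi\to0$. ∎

### Proof of Proposition 5

Use the same instance. Inequalities (8) and (9) hold for every policy. A consumer can still ignore her message, so the total surplus of each block is nonnegative.

Put $S_j=\varepsilon+\gamma Y_{jw}$. Summing (8) over block $j$ shows that the average of $y_t$ over the block is at most $S_j$. Hence $S_j-S_{j-1}\le\gamma wS_j$.

For large $N$, we have $\gamma w\le2/\Lambda$ and $\delta\ge1-1/\Lambda$. With $\kappa'=K/(1-7/\Lambda)$, it follows that

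$$S_j\le\varepsilon(1-\gamma w)^{-j}\le\varepsilon\exp\Big(\frac{\gamma wj}{1-2/\Lambda}\Big)\le\varepsilon\delta^{-\kappa'wj}.$$

As $hw\le1/\Lambda$, we also have $hw\delta^{(j-1)w}\le2(\delta^{jw}-\delta^{(j+1)w})$. Therefore

$$\bar y\le\sum_{j\ge1}hw\delta^{(j-1)w}\min\{1,S_j\}\le2\int_0^1\min\{1,\varepsilon v^{-\kappa'}\}\,dv.$$

Evaluating the integral as in (10) and using (9) with $\kappa\le\kappa'$ gives $\pi-\mu\le2\kappa'\varepsilon^{1/\kappa'}$. For large $N$, we have $\kappa'\le2K$ and $\varepsilon^{1/\kappa'}\le4e^7(\Lambda^3/N)^{1/K}$. Dividing by $\pi^*-\mu\ge\beta K$ completes the proof. ∎

## References

Bellman, R. 1956. A problem in the sequential design of experiments. *Sankhyā* **16** 221–229.

Che, Y.-K., J. Hörner. 2018. Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics* **133**(2) 871–925.

Cohen, L., Y. Mansour. 2019. Optimal algorithm for Bayesian incentive-compatible exploration. *ACM Conference on Economics and Computation*. arXiv:1810.10304.

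Frazier, P., D. Kempe, J. Kleinberg, R. Kleinberg. 2014. Incentivizing exploration. *ACM Conference on Economics and Computation*.

Gittins, J. 1979. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B* **41**(2) 148–177.

Guha, S., K. Munagala. 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Kelly, F. P. 1981. Multi-armed bandits with discount factor near one: The Bernoulli case. *Annals of Statistics* **9**(5) 987–1001.

Kremer, I., Y. Mansour, M. Perry. 2014. Implementing the "wisdom of the crowd." *Journal of Political Economy* **122**(5) 988–1012.

Mansour, Y., A. Slivkins, V. Syrgkanis. 2020. Bayesian incentive-compatible bandit exploration. *Operations Research* **68**(4) 1132–1161.

Maran, A., J. McMahan, N. Sauerberg. Noble deceit: Optimizing social welfare for myopic multi-armed bandits. Manuscript, University of Wisconsin–Madison.

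Papanastasiou, Y., K. Bimpikis, N. Savva. 2018. Crowdsourcing exploration. *Management Science* **64**(4) 1727–1746. Statements and numbering cited here follow the authors' manuscript.

Sellke, M., A. Slivkins. 2021. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *ACM Conference on Economics and Computation*. Numbering follows arXiv:2002.00558.

Shamir, A. 1979. How to share a secret. *Communications of the ACM* **22**(11) 612–613.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* **25A** 287–298.
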